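# The Price of the Benefit of the Doubt

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner with one-sided feedback sees an outcome only when it accepts an applicant. The standard optimistic rule for this problem almost never rejects a qualified applicant, but its loss exceeds the optimum by a factor $\sqrt d$ in dimension $d$. We show that this factor is the price of that protection, and we determine the whole trade-off. Suppose a false rejection costs $\Lambda$ times as much as a false acceptance and features may be chosen adaptively. Over $T\gtrsim d^2\max\{1,1/\Lambda\}$ rounds, the minimax loss for linear and logistic models is $\sqrt{dT}\min\{\Lambda^{1/2},\Lambda^{1/4},d^{1/2}\}$ up to logarithmic factors. For linear models we attain it deterministically in polynomial time, by using later labels to reassess earlier rejections.

## 1 INTRODUCTION

Lenders, employers and parole boards learn only from the people they accept. Jiang, Jiang and Pacchiano [11] study this situation for generalized linear models. Their *one-sided loss* charges each wrong decision by the distance between the applicant's expected outcome and a cutoff. Their algorithm has loss $\widetilde O(d\sqrt T)$ on $T$ applicants, even when features are adversarial.

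That algorithm rejects only when an upper confidence bound falls below the cutoff. With high probability, therefore, it never turns away a qualified applicant. Randomized methods reduce the total loss to $\widetilde O(\sqrt{dT})$ [7], but give up this property. The difference matters because the institution pays for a false acceptance, while a false rejection also harms the applicant and is never observed. Is the factor $\sqrt d$ avoidable? What does partial protection cost?

We answer both questions by weighting false rejections by $\Lambda$. Up to logarithms, there are three regimes.

| Weight | Loss from false acceptances | Unweighted loss from false rejections |
|---|---|---|
| $\Lambda\le1$ | $\Lambda^{1/2}\sqrt{dT}$ | $\Lambda^{-1/2}\sqrt{dT}$ |
| $1\le\Lambda\le d^2$ | $\Lambda^{1/4}\sqrt{dT}$ | $\Lambda^{-3/4}\sqrt{dT}$ |
| $\Lambda> d^2$ | $d\sqrt T$ | none, with high probability |

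In the middle regime, doubling the first loss divides the second by eight. The paper is organized as follows.

- In Section 3, we define the weighted loss.
- In Section 4, we prove the lower bounds. In particular, the rate of [11] is optimal among learners that avoid false rejections, even if they see every label.
- In Section 5, we give a matching deterministic polynomial-time algorithm for linear models.
- In Section 6, we obtain the same rates for general links, at exponential computational cost.

## 2 RELATED WORK

One-sided feedback goes back to the apple tasting model of Helmbold et al. [9], whose analysis treats the two kinds of mistake separately. Raman et al. [17] give minimax rates for binary classes, and Chase and Mehalel [4] study deterministic learners.

For linear models, inverse gap weighting [1, 7] has loss $\widetilde O(\sqrt{dT})$ against adaptive features. Retuning it gives weighted loss $\widetilde O(\sqrt{\Lambda dT})$. This square-root trade-off also appears in Lattimore's Pareto frontier for bandits [14], and we include the regime $\Lambda\le1$ only for completeness. When features are fixed in advance, SupLinUCB [5] obtains $\widetilde O(\sqrt{dT})$ with valid confidence bounds. The growth for $\Lambda>1$ is thus an effect of adaptivity, which is known to widen confidence intervals [13, 15].

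The closest work is by Jin [12]. He proves that linear bandits with adaptive menus of $K\le d$ actions have minimax regret $\widetilde\Theta(K^{1/4}\sqrt{dT})$, using an exponential-time algorithm. Our problem has two actions, for which that theorem shows no cost of adaptivity. We find that unequal costs alone produce a fourth root, even with full feedback. We borrow two of Jin's ideas: hiding a good feature vector along the posterior error (Section 4), and enumerating "repairs" of an estimator (Section 6).

Our polynomial-time algorithm uses a different approach. Favoring parameters under which the learner has missed reward is the feel-good principle of Zhang [18]. The residual recursion follows the online debiasing of Deshpande et al. [6], and the slack matrix resembles the barriers of Batson et al. [3]. Quadratic bonuses have also been used before; see Oh and Lee [16]. The new step is to use later labels to make the feel-good objective concave.

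## 3 PROBLEM SETUP

We use the model of [11] with batch size one. In round $t\le T$, where $T\ge3$, the learner sees $x_t\in\mathbb R^d$ and accepts ($a_t=1$) or rejects ($a_t=0$). It observes $y_t$ only if it accepts. Let $\mathbb B$ be the Euclidean unit ball.

**Assumption 1 (Model).** $y_t=\mu(x_t^\top\beta^*)+\epsilon_t$, where $\mu$ is known and $1\le\mu'\le L$ on $[-1,1]$. The cutoff $c$ lies in $\mu([-1,1])$.

**Assumption 2 (Boundedness).** $x_t,\beta^*\in\mathbb B$.

**Assumption 3 (Noise).** Given everything up to and including $x_t$ and $a_t$, the noise $\epsilon_t$ is zero-mean and $\phi$-subgaussian.

*Remark.* The constants equal to one are normalizations, and the logistic model is covered after rescaling its labels. As in [11, 12], $x_t$ may depend on $\beta^*$, on past decisions and labels, and on outside randomness. An *instance* consists of $\beta^*$ and such a mechanism.

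**Definition 1 (Weighted One-Sided Loss).** Let $f_t=\mu(x_t^\top\beta^*)-c$, and set
$$R^{\rm acc}=\sum_t a_t(-f_t)_+,\qquad R^{\rm rej}=\sum_t(1-a_t)(f_t)_+,\qquad R^\Lambda=R^{\rm acc}+\Lambda R^{\rm rej}.$$

The loss of [11] is $R^1$. An employer who also counts the harm done to a qualified candidate it turns down has $\Lambda>1$. We write
$$\mathsf V(\Lambda)=\sqrt{dT}\,\min\{\Lambda^{1/2},\Lambda^{1/4},d^{1/2}\},\qquad H=d\log(1+T).$$
We also set $G=2L+C\phi\sqrt{\log(T(2+\Lambda))}\ge2$ for a large absolute constant $C$. The notation $\widetilde O$ hides polynomial factors in $L$, $\phi$ and $\log(T(2+\Lambda))$.

## 4 AVOIDING FALSE REJECTIONS IS COSTLY

After the learner has seen some labels, its posterior error points in a random direction. The environment can present one applicant aligned with that direction among many with independent random directions. The learner cannot tell them apart, yet the aligned applicant is underestimated by $\sqrt d$ standard errors. To be sure of accepting this applicant, the learner must accept the others too. Repeating the construction in blocks of dimension $\sqrt\Lambda$ gives the intermediate rates. The proof is in Appendix A.

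**Theorem 1 (Lower Bound).** There are absolute constants $c_0,C_0>0$ with the following property. Let $\mu(z)=z$, $c=0$, $\epsilon_t\sim\mathcal N(0,1)$, $d>200$ and $T\ge C_0d^2$. Consider any learner, possibly randomized.

1. For every $\Lambda\ge2d^2/T$, some instance has $\mathbb E R^\Lambda\ge c_0\mathsf V(\Lambda)$.
2. If $\mathbb P(R^{\rm rej}>0)\le1/4$ on every instance, then some instance has $\mathbb ER^{\rm acc}\ge c_0d\sqrt T$.

Part 2, and part 1 for $\Lambda\ge200^2$, hold even if the learner sees all labels. For the logistic model with binary labels and cutoff $1/2$, both parts hold with the bounds divided by $O(\sqrt{\log T})$.

## 5 POLYNOMIAL-TIME ALGORITHM

In this section $\mu(z)=z$. A cautious learner would act on the parameter $\beta$ that maximizes the rejection loss it implies, $\sum_{s\text{ rejected}}(x_s^\top\beta-c)_+$, minus a multiple of its squared error. The first term is convex. When $\Lambda$ is large, the curvature of the second term is too small to offset it.

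We reduce the first term's dependence on $\beta$. Each rejected applicant $s$ has a *file* holding an affine function $F_s(\beta)=r_s^\top\beta+z_s$, initially $x_s^\top\beta-c$. When a later applicant $t$ is accepted, we add $k_{st}(y_t-x_t^\top\beta)$ to $F_s$. The coefficient $k_{st}$ is chosen to shorten $r_s$. It is fixed before $y_t$ arrives, so $F_s(\beta^*)$ is a martingale however the features are selected. The files therefore stay unbiased while their curvature shrinks.

Let $\psi(z)=\log(1+e^z)$. The algorithm keeps a matrix $A$, a quadratic $Q$, and files $(r_s,z_s,\omega_s,b_s)$. Summing over the current files, define
$$\Phi(\beta)=\sum_s\omega_sb_s\,\psi\big(F_s(\beta)/b_s\big),\qquad J=\Phi-Q,\qquad U=A-\frac1\lambda\sum_s\frac{r_sr_s^\top}{b_s}.$$

> **Algorithm 1: Reassessing the Rejected**
>
> **Inputs:** threshold $c'\in[-2,2]$, speed $\kappa\in[1,H]$, scale $\gamma\in[\kappa H/T,1]$.
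>
> **Initialization:** $\lambda=\gamma T/(\kappa H)$, $A=2I$, $Q(\beta)=2\lambda\|\beta\|^2$, no files.
>
> **For** $t=1,\dots,T$:
> 1. Find $\theta_t\in\mathbb B$ with $\nabla J(\theta_t)^\top(\beta-\theta_t)\le1/T$ for all $\beta\in\mathbb B$.
> 2. Set $v_t=x_t^\top U^{-1}x_t$ and $b_t=2G(\gamma+v_t/\gamma)$.
> 3. If $x_t^\top\theta_t+b_t\log T\le c'$, reject and open the file $(x_t,-c',1,b_t)$.
> 4. Otherwise accept. Compute $k_{st}=r_s^\top A^{-1}x_t$ for each file, and $m_t=\sum_s\omega_s\psi'(F_s(\theta_t)/b_s)\,k_{st}$. Observe $y_t$ and update
> $$r_s\leftarrow r_s-k_{st}x_t,\qquad z_s\leftarrow z_s+k_{st}y_t,\qquad \omega_s\leftarrow\omega_s e^{-4G^2k_{st}^2/b_s^2},$$
> $$A\leftarrow A+x_tx_t^\top/\kappa,\qquad Q(\beta)\leftarrow Q(\beta)+m_t(y_t-x_t^\top\beta)+\tfrac\lambda\kappa(y_t-x_t^\top\beta)^2.$$

The bonus $b_t$ forces an acceptance before $U$ can become singular, which keeps $J$ concave. The term containing $m_t$ has mean zero at $\beta^*$ and cancels the first-order change in $\Phi$ at $\theta_t$. The following guarantee is proved in Appendix B.

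**Theorem 2 (Guarantee for Algorithm 1).** Under Assumptions 1–3 with $\mu(z)=z$, for every $\Lambda\ge1/T$ there is a deterministic learner with $\mathbb ER^\Lambda=\widetilde O(\mathsf V(\Lambda))$ that uses $\mathrm{poly}(d,T)$ arithmetic operations. For $\Lambda\le d^2$ it is Algorithm 1, except when a constant decision already meets the bound. For $\Lambda>d^2$ it is an optimistic rule.

*Remark.* With full feedback and $\Lambda<1$, we can exchange the roles of the two decisions and obtain $\widetilde O(\Lambda^{3/4}\sqrt{dT})$. Thus the missing labels cost a factor of at least $\Lambda^{-1/4}$, up to logarithms, when false acceptances are the more expensive error. By Theorem 1, they cost only logarithmic factors when $\Lambda$ is large.

## 6 GENERAL LINK FUNCTIONS

For a nonlinear link the files are no longer affine, so we use a list of $N$ experts instead. In round $t$, expert $i$ announces a center $z_t^i\in\mu([-1,1])$, and all experts share a half-width $h_t$. Expert $i$ is *valid* in round $t$ if $|z_t^i-\mu(x_t^\top\beta^*)|\le h_t$. A rejection raises the weight of the experts who object to it. An acceptance settles a bet between each pair of experts whose intervals are disjoint.

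> **Algorithm 2: Betting Between Intervals**
>
> **Inputs:** $N$ experts, scale $\gamma>0$, confidence $\delta$.
>
> **Initialization:** $\ell=\log(N^2/\delta)$, $\lambda=\ell/(\gamma T)$, $W^i=1/N$.
>
> **For** $t=1,\dots,T$:
> 1. Set $\pi^i=W^i/\sum_jW^j$ and $u^i=z_t^i+h_t-c$.
> 2. If $\sum_i\pi^i(u^i)_+\le\gamma$, reject and multiply each $W^i$ by $1+\lambda(u^i)_+$.
> 3. Otherwise accept and multiply each $W^i$ by $1+X_t^i/(8G^2)$, where
> $$X_t^i=\sum_j\pi^js^{ij}\Big(y_t-\frac{z_t^i+z_t^j}2\Big),\qquad s^{ij}=\operatorname{sign}(z_t^i-z_t^j)\big(|z_t^i-z_t^j|-2h_t\big)_+.$$

**Theorem 3 (Guarantee for General Links).** Under Assumptions 1–3, for every $\Lambda\ge1/T$ there is a deterministic learner with $\mathbb ER^\Lambda=\widetilde O(\mathsf V(\Lambda))$.

The expert lists, which may be exponentially long, and the proof are in Appendix C.

## 7 DISCUSSION

The extra $\sqrt d$ in the guarantee of [11] is the cost of never rejecting a qualified applicant. Partial protection is much cheaper: for $1\le\rho\le\sqrt d$, paying a factor $\rho$ in acceptance loss removes a factor $\rho^3$ from rejection loss.

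We have not determined the logarithmic factors, and our algorithm for nonlinear links is inefficient. The lower bound for large $\Lambda$ also uses features that react to past labels. We do not treat weaker forms of adaptivity.

## References

1. N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
2. D. Andrews and C. Mallows. Scale mixtures of normal distributions. *JRSS B*, 1974.
3. J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.
4. Z. Chase and I. Mehalel. Deterministic apple tasting. arXiv:2410.10404.
5. W. Chu, L. Li, L. Reyzin and R. Schapire. Contextual bandits with linear payoff functions. AISTATS, 2011.
6. Y. Deshpande, L. Mackey, V. Syrgkanis and M. Taddy. Accurate inference for adaptive linear models. ICML, 2018.
7. D. Foster and A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML, 2020.
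8. E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
9. D. Helmbold, N. Littlestone and P. Long. Apple tasting. *Information and Computation*, 2000.
10. M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. ICML, 2013.
11. H. Jiang, Q. Jiang and A. Pacchiano. Learning the truth from only one side of the story. AISTATS, 2021.
12. T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
13. K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey and M. Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266.
14. T. Lattimore. The Pareto regret frontier for bandits. NeurIPS, 2015.
15. T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. COLT, 2023.
16. M. Oh and H. Lee. Linear contextual bandits with quasi-optimism. arXiv:2612.09742.
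17. V. Raman, U. Subedi, A. Raman and A. Tewari. Apple tasting: combinatorial dimensions and minimax rates. arXiv:2310.19064.
18. T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM J. Math. Data Sci.*, 2022.

## A Proof for Section 4

It suffices to bound the expected loss under a distribution over instances. Unused rounds have $x_t=0$.

### A.1 Small weights

Let $2d^2/T\le\Lambda\le1$, $m=\lfloor T/d\rfloor$ and $\Delta=(\Lambda m)^{-1/2}$. Draw the coordinates of $\beta^*$ independently and uniformly from $\{\pm\Delta\}$, so that $\|\beta^*\|\le1$. Present each standard basis vector for $m$ consecutive rounds.

Fix one such group and condition on the history before it. Let $N$ be its number of acceptances, and let $\mathbb E_\pm$ refer to the two signs.

If $\mathbb E_-N>1/(16\Delta^2)$, the loss under the minus sign is at least $\sqrt{\Lambda m}/16$. Otherwise, the divergence between the two laws of the learner's observations is $2\Delta^2\mathbb E_-N\le1/8$. Pinsker's inequality then gives $\mathbb E_+N\le m/16+m/4$, so the weighted loss under the plus sign is at least $\Lambda\Delta m/2=\sqrt{\Lambda m}/2$.

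Summing over groups gives $\mathbb ER^\Lambda\ge d\sqrt{\Lambda m}/32$. Since $R^\Lambda$ increases with $\Lambda$, this proves part 1 for all $\Lambda\le200^2$.

### A.2 Large weights

Fix an integer $200\le n\le d-1$, and set
$$B=\Big\lfloor\frac{d-1}n\Big\rfloor,\qquad m=\Big\lfloor\frac T{Bn^2}\Big\rfloor,\qquad\sigma^2=\frac1{mn},\qquad\Delta=\frac1{6\sqrt m}.$$
We first ignore Assumption 2, extending the learner arbitrarily to long feature vectors. The learner sees all labels.

The parameter has $B$ independent blocks with law $\mathcal N(0,\sigma^2I_n)$, last coordinate $1/2$, and zeros elsewhere. The blocks are treated in turn, each for $n$ epochs. Write $\vartheta$ for the current block, $\hat\vartheta$ for its posterior mean at the start of an epoch, and $g=\vartheta-\hat\vartheta$.

In an *ordinary* epoch, draw a uniformly random orthonormal basis $o_1,\dots,o_n$ of $\mathbb R^n$ and reveal it. For each $i$, present $m$ copies of the vector with $o_i/2$ in the current block, $-(o_i^\top\hat\vartheta+2\Delta)$ in the last coordinate, and zeros elsewhere. Its mean label is
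$$f=\tfrac12o_i^\top g-\Delta .$$
An ordinary epoch adds $mI/4$ to the posterior precision. After fewer than $n$ such epochs, $g$ therefore has conditional law $\mathcal N(0,s^2I)$ with $\sigma^2/2\le s^2\le\sigma^2$.

A *plain* block consists of $n$ ordinary epochs. A *planted* block draws $(j,i)$ uniformly from $[n]^2$ and runs $j-1$ ordinary epochs. In epoch $j$ it sets $o_i=g/\|g\|$ and completes the basis uniformly at random. Its remaining rounds are unused.

**Lemma 1 (One Block).** Condition on the history before a block. Let $p_+$ be the probability that a uniformly chosen round of a plain block is accepted and has $f\le-\Delta/2$. Let $p_-$ be the probability that a uniformly chosen copy of the planted vector is rejected and has $f\ge\Delta/2$. Then $p_++p_-\ge1/2$.

*Proof.* Fix $(j,i)$ and compare the observations through epoch $j$ in the two cases. Their laws agree before that epoch. Since $g$ is spherical, the planted basis is uniform and independent of both the past and $\|g\|$. Only the labels of epoch $j$ can distinguish the cases.

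For each basis vector, sum the $m$ values $y+\Delta$ and divide by $\sqrt m$. These $n$ statistics are sufficient. In the plain case their law is $\mathcal N(0,(1+u)I)$ with $u=ms^2/4\le1/(4n)$. In the planted case, given $\|g\|$, it is $\mathcal N(\tfrac12\sqrt m\|g\|e_i,I)$. By convexity, the divergence of the plain law from the planted law is at most
$$\frac n2\big(u-\log(1+u)\big)+\frac m8\mathbb E\|g\|^2\le\frac1{64}+\frac18 .$$
Their total variation distance is thus below $0.27$.

By Chebyshev's inequality, a plain round has $f>-\Delta/2$ with probability at most $\sigma^2/\Delta^2=36/n$. The planted vector has $f<\Delta/2$ only if $\|g\|^2<9\Delta^2\le ns^2/2$, which has probability at most $8/n$.

Let $\alpha$ be the expected fraction accepted in a plain block. Averaging over $(j,i)$ gives $p_+\ge\alpha-36/n$ and $p_-\ge1-\alpha-0.27-8/n$. Add these and use $n\ge200$. ∎

*Proof of Theorem 1, linear case.* For $\Lambda\ge200^2$, take $n=\min\{\lfloor\sqrt\Lambda\rfloor,d-1\}$ and plant each block independently with probability $1/2$. Count only the errors in Lemma 1, charging $\Delta/2$ for an acceptance and $n^2\Delta/2$ for a rejection. This count is at most $R^\Lambda$. Its expectation is at least
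$$B\cdot\frac12\cdot\frac\Delta2\cdot mn^2\cdot\frac12\ge\frac{\sqrt{ndT}}{120},$$
where we used $m\ge T/(2Bn^2)$ and $Bn\ge d/3$.

We now restore Assumption 2. It holds whenever the concatenation of the blocks and every $\hat\vartheta$ used have norm at most $1/2$. These are at most $d$ centered Gaussian vectors, each with covariance at most $\sigma^2I\preceq(2d/T)I$. By a Chernoff bound, the probability that one of them is too long is at most $d\,2^{d/2}e^{-T/(32d)}$. This is at most $T^{-3}$ when $C_0$ is large.

If the concatenation is too long, use $\beta^*=0$ and zero features. If some $\hat\vartheta$ is too long, use zero features from then on. The resulting instances satisfy the assumptions. The count never exceeds $T^2$, so its expectation falls by at most $1/T$. This proves part 1.

For part 2, take $n=d-1$, so that $B=1$. The hypothesis gives $p_-\le1/4+T^{-3}$, and hence $p_+\ge1/5$. On plain instances, $\mathbb ER^{\rm acc}\ge mn^2\Delta/10-1/T=\Omega(d\sqrt T)$. ∎

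### A.3 The logistic model

A standard logistic variable has the law of $2KZ$, where $Z$ is standard normal and $K$ is an independent Kolmogorov variable [2]. The theta series for the distribution function of $K$ gives $\mathbb P(K<x)=O(e^{-1/x^2})$.

Let $\nu=(\log T)^{-1/2}$ and multiply the features above by $\nu$. With fresh $K_t,Z_t$, define the binary label as
$$\mathbf 1\Big\{\nu y_t+\sqrt{4K_t^2-\nu^2}\,Z_t>0\Big\}\ \text{ if }2K_t\ge\nu,\qquad\mathbf 1\{\nu f_t+2K_tZ_t>0\}\ \text{ otherwise}.$$
This is exactly a logistic instance. Except with probability $O(T^{-3})$, the first case always applies, so a learner for the linear instance can simulate the logistic learner. The logistic link satisfies $|\mu(\nu f)-1/2|\ge\nu|f|/5$ for $|f|\le1$. Both arguments above therefore apply with their bounds multiplied by $\Omega(\nu)$. We may assume $\Lambda\le d^2$, so the exceptional event contributes only $O(1/T)$ to the loss and $O(T^{-3})$ to $p_-$. ∎

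## B Proof for Algorithm 1

We first reduce to bounded noise. The same reduction is used in Appendix C.

Let $K=G-2L$. Replace $\epsilon_t$ by zero when $|\epsilon_t|>K$. If the result has conditional mean $u\neq0$, replace it by $-K\operatorname{sign}(u)$ with probability $|u|/(K+|u|)$. This restores mean zero. By subgaussianity, each round is changed with probability at most $(T(2+\Lambda))^{-2}$. After the first change, use zero features and no noise.

This alters the expected weighted loss by at most $2L$, whatever the learner does on labels outside the bounded range. We may therefore assume $|\epsilon_t|\le G-2L$. In particular, $|y_t-\mu(z)|\le G$ for all $z\in[-1,1]$.

**Lemma 2 (Softplus).** For all $z,u\in\mathbb R$ and $|\xi|\le\nu\le1/4$,
$$e^{-4\nu^2}\psi(z+u+\xi)\le\psi(z)+\psi'(z)(u+\xi)+u^2/2 .$$
If $z\le-\log T$, then also $\psi(z+u)\le2/T+u^2/2$.

*Proof.* We have $\psi''\le1/4$. The inequalities $x/(1+x)\le\log(1+x)\le x$ show that $0<\psi'\le\psi\le e^z$ and that $\psi$ is log-concave.

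Let $h=u+\xi$. If $|u|\ge|\xi|$, Taylor's remainder is at most $h^2/8\le u^2/2$. Otherwise $|h|\le2\nu\le1/2$. With $p=\psi'(z)/\psi(z)\le1$, log-concavity gives
$$\psi(z+h)\le\psi(z)e^{ph}\le\psi(z)(1+ph)e^{4\nu^2},$$
because $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. For the last claim, use Taylor's bound together with $\psi'(z)u\le\psi'(z)^2+u^2/4$. ∎

A subscript $t$ on $A,U,Q,\Phi,J$ denotes the value at the start of round $t$. Let $w_t=x_t^\top A_t^{-1}x_t\le1/2$.

**Lemma 3 (Files and Slack).** Always $0\prec U_t\preceq A_t$. Each file satisfies $\sum_{t>s}a_tG^2k_{st}^2/b_s^2\le1/16$, so $e^{-1/4}\le\omega_s\le1$. Moreover,
$$\sum_ta_tw_t\le2\kappa H,\qquad\sum_ta_t\min\{1,v_t\}\le20\kappa H .$$

*Proof.* A rejection subtracts $x_tx_t^\top/(\lambda b_t)$ from $U_t$. Since
$$\frac{v_t}{\lambda b_t}\le\frac{\gamma}{2G\lambda}\le\frac{\kappa H}{4T}\le\frac14,$$
this preserves positive definiteness and lowers $\log\det U$ by at most $\kappa H/(2T)$.

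An acceptance multiplies each $r_s$ by $M=I-x_tx_t^\top A_t^{-1}$. We have $MA_tM^\top=A_t-(2-w_t)x_tx_t^\top$ and $Mx_t=(1-w_t)x_t$. Therefore
$$U_{t+1}\succeq MU_tM^\top+x_tx_t^\top\succeq M(U_t+x_tx_t^\top)M^\top .$$
Since $\det M=1-w_t$, positive definiteness is preserved and $\log\det U$ changes by at least $\log(1+v_t)-4w_t$.

The same acceptance raises $\log\det A$ by $\log(1+w_t/\kappa)\ge w_t/(2\kappa)$. The total rise is at most $H$, which proves the first sum. Since $U_1=A_1$ and $U_{T+1}\preceq A_{T+1}$,
$$\sum_ta_t\log(1+v_t)\le H+8\kappa H+\kappa H/2 .$$
This proves the second sum.

Finally, $\|r_s\|^2_{A^{-1}}$ starts at $w_s\le v_s\le b_s^2/(16G^2)$. Multiplication by $M$ lowers it by $(2-w_t)k_{st}^2\ge k_{st}^2$, and increasing $A$ cannot raise it. ∎

**Lemma 4 (One Round).** For every $\beta\in\mathbb B$,
$$J_{t+1}(\beta)\le J_t(\theta_t)+\frac7T+a_t\Big(\frac{2\lambda G^2w_t}{\kappa^2}-\frac\lambda\kappa(y_t-x_t^\top\theta_t)^2\Big).$$

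*Proof.* Let $h=\beta-\theta_t$. By the definition of $Q$ and the positivity of $U$,
$$Q_t(\beta)=Q_t(\theta_t)+\nabla Q_t(\theta_t)^\top h+\lambda\|h\|_{A_t}^2,\qquad\sum_s\frac{(r_s^\top h)^2}{b_s}\le\lambda\|h\|^2_{A_t}.\tag{1}$$

Suppose $t$ is rejected. Then $b_t\le3$, and the sum in (1) may include the new file because $U_{t+1}\succ0$ and $A_{t+1}=A_t$. Apply the first part of Lemma 2 with $\nu=0$ to the old files, and the second part to the new file. This gives
$$J_{t+1}(\beta)\le J_t(\theta_t)+\nabla J_t(\theta_t)^\top h+6/T,$$
and step 1 bounds the gradient term by $1/T$.

Suppose $t$ is accepted, and let $\xi=y_t-x_t^\top\beta$, so that $|\xi|\le G$. In terms of the old files, the new value of $F_s(\beta)$ is $F_s(\theta_t)+r_s^\top h+k_{st}\xi$. Apply Lemma 2 with $\nu=G|k_{st}|/b_s$, which is at most $1/4$ by Lemma 3. Summing over files and using (1),
$$\Phi_{t+1}(\beta)\le\Phi_t(\theta_t)+\nabla\Phi_t(\theta_t)^\top h+m_t\xi+\tfrac\lambda2\|h\|_{A_t}^2 .$$
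The update of $Q$ cancels $m_t\xi$, leaving
$$J_{t+1}(\beta)\le J_t(\theta_t)+\tfrac1T-\tfrac\lambda2\|h\|_{A_t}^2-\tfrac\lambda\kappa\xi^2 .$$
Now use $\xi^2\ge(y_t-x_t^\top\theta_t)^2-2G\sqrt{w_t}\,\|h\|_{A_t}$ and maximize over $\|h\|_{A_t}$. ∎

*Proof of Theorem 2.* Apply Lemma 4 with $\beta=\theta_{t+1}$, and with $\beta=\beta^*$ in the last round. Since $J_1\le0$, Lemma 3 gives
$$J_{T+1}(\beta^*)\le7+\frac{4\lambda G^2H}\kappa-\frac\lambda\kappa\sum_ta_t(y_t-x_t^\top\theta_t)^2 .$$
Also $Q_{T+1}(\beta^*)\le2\lambda+\sum_ta_t(m_t\epsilon_t+\lambda\epsilon_t^2/\kappa)$. Let $e_t=x_t^\top(\theta_t-\beta^*)$. The quantities $a_t,m_t,e_t$ are fixed before $\epsilon_t$ is drawn. Taking expectations and using $1\le\lambda\le\lambda H/\kappa$,
$$\mathbb E\,\Phi_{T+1}(\beta^*)+\frac\lambda\kappa\,\mathbb E\sum_ta_te_t^2\le\frac{7G^2\lambda H}\kappa=\frac{7G^2\gamma T}{\kappa^2}.\tag{2}$$

*Rejections.* The final value of $F_s(\beta^*)$ is $x_s^\top\beta^*-c'+\sum_{t>s}a_tk_{st}\epsilon_t$. Its conditional mean in round $s$ is $x_s^\top\beta^*-c'$. Since $b\psi(z/b)\ge z_+$ and $\omega_s\ge e^{-1/4}$, Jensen's inequality and (2) give
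$$\mathbb E\sum_t(1-a_t)(x_t^\top\beta^*-c')_+\le9G^2\gamma T/\kappa^2.\tag{3}$$

*Acceptances.* If $a_t=1$, then
$$c'-x_t^\top\theta_t\le\min\{3,b_t\log T\}\le2G\log T\,\big(\gamma+\min\{1,v_t\}/\gamma\big).$$
Moreover $|e_t|\le\gamma+e_t^2/(4\gamma)$, and (2) gives $\mathbb E\sum_ta_te_t^2\le7G^2H$. With $\tau=3G\gamma\log T$, Lemma 3 yields
$$\mathbb E\sum_ta_t(c'-\tau-x_t^\top\beta^*)_+\le22G^2\kappa H\log T/\gamma.\tag{4}$$

*Tuning for $1\le\Lambda\le d^2$.* Take $\kappa=\sqrt\Lambda$, $\gamma=\sqrt{\kappa H/T}$ and $c'=c$. By (3) and (4),
$$\Lambda\,\mathbb ER^{\rm rej}\le9G^2\gamma T,\qquad\mathbb ER^{\rm acc}\le\tau T+22G^2\gamma T\log T,$$
and $\gamma T=\Lambda^{1/4}\sqrt{HT}$. If this $\gamma$ exceeds one, accepting everyone meets the bound.

*Tuning for $\Lambda<1$.* Take $\kappa=1$, $\gamma=\sqrt{H/(\Lambda T)}$ and $c'=c+\tau$. Then $\mathbb ER^{\rm acc}=\widetilde O(H/\gamma)$ and $\mathbb ER^{\rm rej}\le\tau T+9G^2\gamma T$, as required. If $\tau>1$, rejecting everyone meets the bound. The case $\Lambda>d^2$ is treated at the end of Appendix C.

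*Running time.* By (1), $\nabla^2\Phi\preceq\lambda A/4$, while $\nabla^2Q=2\lambda A$. Hence $J$ is concave and $O(T^2)$-smooth. For an $S$-smooth concave function on $\mathbb B$, Frank–Wolfe reaches duality gap $\varepsilon$ in $O(S/\varepsilon)$ iterations [10]. This implements step 1, and the other steps are explicit. ∎

## C Proof for Algorithm 2

**Lemma 5 (Aggregation).** Suppose $\lambda G\le1$. With probability at least $1-\delta$, if some expert is valid in every round, then
$$R^{\rm rej}\le4\gamma T,\qquad R^{\rm acc}\le16G^2\ell/\gamma+4\sum_ta_th_t .$$

*Proof.* Acceptances preserve $\sum_iW^i$ because $s^{ij}=-s^{ji}$. Rejections multiply it by at most $1+\lambda\gamma$. Every weight is therefore at most $e^\ell$.

Let $\alpha=1/(8G^2)$ and $q_t^i=\sum_j\pi^j(s^{ij})^2$. We have $|X_t^i|\le G^2$ and $(X_t^i)^2\le G^2q_t^i$. If $i$ is valid in an accepted round, then
$$s^{ij}\Big(\mu(x_t^\top\beta^*)-\frac{z_t^i+z_t^j}2\Big)\ge\frac{(s^{ij})^2}2,$$
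so $X_t^i$ has conditional mean at least $q_t^i/2$. Since $1/(1+x)\le1-x+2x^2$ for $|x|\le1/2$, the variable $e^{\alpha q_t^i/4}/(1+\alpha X_t^i)$ has conditional mean at most one.

Apply Markov's inequality to the product of these variables over the accepted rounds in which $i$ is valid, and take a union bound over $i$. With probability at least $1-\delta$, every expert that is always valid satisfies
$$\sum_ta_t\log(1+\alpha X_t^i)\ge\frac\alpha4\sum_ta_tq_t^i-\log\frac N\delta .$$

Fix such an expert. A rejection raises its log-weight by at least $\lambda(f_t)_+/2$. In an accepted round, let $g_t=c-z_t^i-3h_t$, so that the loss is at most $(g_t)_++4h_t$. If $g_t>0$, then
$$(s^{ij})^2\ge(u^j+g_t)_+^2\ge4g_t(u^j)_+ .$$
The acceptance rule therefore gives $q_t^i\ge4\gamma(g_t)_+$. Comparing the expert's final weight with $e^\ell$,
$$\frac\lambda2R^{\rm rej}+\alpha\gamma\sum_ta_t(g_t)_+\le2\ell .$$
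Both claims follow. ∎

The next lemma is Jin's repair construction [12], with an online Newton step [8] in place of ridge regression.

**Lemma 6 (A Short List of Narrow Intervals).** Let $\rho>0$, $D=1+2G^2H+2G^2\log(1/\delta)$ and $M=\lfloor D/\rho^2\rfloor$. There is a list of at most $(2T+1)^M$ experts with $\sum_ta_th_t\le L\rho\sqrt{2HT}$. For any acceptance rule, with probability at least $1-\delta$ one of them is valid in every round.

*Proof.* Let $V_t=I+\sum_{s<t}a_sx_sx_s^\top$, $w_t=x_t^\top V_t^{-1}x_t$ and $h_t=L\rho\sqrt{w_t}$. The determinant argument of Lemma 3 gives $\sum_ta_tw_t\le2H$. Cauchy–Schwarz then bounds the widths.

An expert is a sequence of at most $M$ pairs $(t,\sigma)\in[T]\times\{\pm1\}$. It starts from $\theta=0$. In round $t$, for each of its pairs $(t,\sigma)$, it makes the repair
$$\theta\leftarrow\theta+\sigma\rho V_t^{-1}x_t/\sqrt{w_t},$$
which is skipped if $x_t=0$. It then announces $\mu(x_t^\top\theta)$. After an acceptance, it updates
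$$\theta\leftarrow\theta+V_{t+1}^{-1}x_t\big(y_t-\mu(x_t^\top\theta)\big).$$
Each step is followed by projection onto $\mathbb B$ in the norm of the matrix $V$ used in that step.

Consider an auxiliary process that knows $\beta^*$. It repairs toward $\beta^*$ for as long as $|x_t^\top(\theta-\beta^*)|>\rho\sqrt{w_t}$, so its announcements are always valid. The potential $\|\theta-\beta^*\|_V^2$ is initially at most one, and each repair lowers it by at least $\rho^2$.

Write $e_t=x_t^\top(\theta-\beta^*)$ after the repairs of round $t$. Since $\mu'\ge1$, an acceptance raises the potential by at most
$$e_t^2+2e_t\big(y_t-\mu(x_t^\top\theta)\big)+G^2w_t\le2e_t\epsilon_t-e_t^2+G^2w_t .$$
By Hoeffding's lemma, $\exp\big(\sum_{s\le t}a_s(2e_s\epsilon_s-e_s^2)/(2G^2)\big)$ is a supermartingale. With probability at least $1-\delta$ it never exceeds $1/\delta$. On that event the process makes at most $M$ repairs, and so coincides with an expert in the list. ∎

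*Proof of Theorem 3.* Take $\delta=1/(T(2+\Lambda))$, so that the failure events contribute $O(G)$ to $\mathbb ER^\Lambda$. With $\gamma=\sqrt{\ell/(\Lambda T)}$, Lemma 5 gives
$$R^\Lambda\le20G^2\sqrt{\Lambda T\ell}+4\sum_ta_th_t .$$
If $\lambda G>1$, accepting everyone meets this bound, because then $GT\le G^2\ell/\gamma$.

For $\Lambda<1$, use the experts $\mu(x_t^\top\beta)$ with $\beta$ in a $1/T$-net of $\mathbb B$, and $h_t=L/T$. Then $\ell=\widetilde O(d)$ and the loss is $\widetilde O(\sqrt{\Lambda dT})$.

For $1\le\Lambda\le d^2$, use Lemma 6 with $\rho=\Lambda^{1/4}$. Then $\ell=\widetilde O(d/\sqrt\Lambda)$, and both terms are $\widetilde O(\Lambda^{1/4}\sqrt{dT})$.

For $\Lambda>d^2$, use Lemma 6 with $\rho^2=2D$, so that the list has a single expert. Accept exactly when $z_t+h_t>c$. This is an optimistic rule like that of [11], and it runs in polynomial time. With probability at least $1-\delta$ it has $R^{\rm rej}=0$ and $R^{\rm acc}\le2\sum_ta_th_t=\widetilde O(d\sqrt T)$. This also completes the proof of Theorem 2. ∎
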